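# THE COST OF MULTIPLE REUSE: TIGHT DEPTH BOUNDS FOR LAYERWISE QUANTUM EVALUATION OF POOLED-ATTENTION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurement information multiple-reuse (MIMR) deepens a quantum transformer by saving each attention output classically. The residual stream is never saved, so every access to it replays all earlier token-wise blocks. We ask how much of this replay is necessary, and answer the question for long sequences, black-box token-wise blocks, and attention that pools $r$ values to entrywise accuracy $\delta$. Among algorithms that save each layer's result before calling the next block, the optimal number of quantum block calls at depth $L$ is, up to logarithms,
$$L\cdot\min\{L\sqrt r/\delta,\ L/\delta^2,\ 1/\delta^2+\sqrt{Lr}/\delta\}.$$
Coherent replay is therefore optimal up to depth $1/(\delta\sqrt r)$, and the quantum speedup ends at that same depth. At large depth the cost grows as $L^{3/2}$. For $L\le 1/(\delta^2r)$, the bound also holds without the restriction on the order of calls. The main tool is a lemma that extends fingerprinting arguments from samples to superposition queries.

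## 1 INTRODUCTION

A transformer (Vaswani et al., 2017) alternates attention, which mixes tokens, with blocks that act on each token separately. A quantum computer can apply such a block to all tokens in superposition. Stacking many layers is harder, because each attention layer depends on the whole output of the previous one.

Fully coherent constructions (Guo et al., 2024; Rattew et al., 2025) have a cost exponential in depth. Tomography after every layer (Kerenidis et al., 2020) avoids this growth but loses information. The MIMR scheme (Anonymous; see also Xue et al., 2024) measures only the attention branch and rebuilds the residual stream from the saved results. Its analysis gives a query count linear in depth, but does not charge for the rebuilding.

Two lines of work bear on the full cost. For one layer, quantum mean estimation is well understood (Nayak & Wu, 1999; Cornelissen et al., 2022; Huggins et al., 2022). For many layers, the means are chosen adaptively, as in adaptive data analysis. There, fingerprinting gives lower bounds on the number of samples (Hardt & Ullman, 2014; Steinke & Ullman, 2015; Lyu & Talwar, 2024), which Gribelyuk et al. (2026) recently matched. Huang et al. (2024) carried such bounds over to copies of a quantum state. These adaptive lower bounds do not cover an algorithm that reads every token in superposition and then uncomputes it, as MIMR does.

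In this work, we determine the quantum and classical costs of a layer-by-layer forward pass with pooled attention and black-box blocks. For long sequences, the bounds are tight up to logarithms in depth, width and accuracy simultaneously. The upper bounds apply known estimators. Our contribution is the matching lower bounds, which allow superposition queries and unlimited quantum memory.

## 2 REPLAY IN THE MULTIPLE-REUSE SCHEME

### 2.1 MOTIVATION: THE COST OF REBUILDING THE RESIDUAL STREAM

In Figure 10 of the MIMR paper, one access to the input of an attention layer runs every preceding Add, Norm and feedforward block. Summed over the layers, the number of block evaluations is quadratic in depth.

One could instead store some tokens, classically or in superposition, and advance them one block at a time. However, the saved attention outputs then depend on the stored tokens, and later blocks depend on those outputs. The stored tokens may cease to represent the sequence. We want the best compromise between storage and replay.

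### 2.2 POOLED-ATTENTION NETWORKS

A token is a bit string $x$ with a known value field $v(x)\in[-1,1]^r$. Let $\mathbb G=(\delta/2)\mathbb Z\cap[-1,1]$. A network has known inputs $x_1^0,\dots,x_n^0$ and blocks $F_1,\dots,F_L$. Given *records* $a_1,\dots,a_L\in\mathbb G^r$ and $a_0=0$, set
$$x_i^l=F_l(x_i^{l-1},a_{l-1}),\qquad \mu_l=\frac1n\sum_{i=1}^n v(x_i^l).$$
A *forward pass* must output, with probability at least $2/3$, records satisfying $\|a_l-\mu_l\|_\infty\le\delta$ for every $l$.

Here $\mu_l$ is the output of softmax attention with zero query and key matrices, and $a_l$ is its saved approximation. The block $F_l$ combines the residual Add with the other token-wise operations.

A *call* applies $|x,a,y\rangle\mapsto|x,a,y\oplus F_l(x,a)\rangle$ to an arbitrary state. The index $l$ is chosen classically and may depend on earlier measurements. All other computation and memory are free. An algorithm is *layerwise* if it outputs $a_l$ before calling any block beyond $F_l$, as MIMR does.

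Let $T_{\rm Q}$ and $T_{\rm C}$ be the least worst-case numbers of calls that suffice, for every token length, for layerwise quantum and randomized classical algorithms respectively.

## 3 COMPLEXITY OF THE FORWARD PASS

Throughout, tildes hide factors polylogarithmic in $nLr/\delta$. For a sufficiently large absolute constant $C$, we assume
$$L\ge2,\qquad 0<\delta\le1/100,\qquad n\ge C(L+\log r)/\delta^2.\tag{1}$$

**Theorem 3.1 (Cost of a layerwise forward pass)** *Under (1),*
$$T_{\rm Q}=\widetilde\Theta\left(L\min\left\{\frac{L\sqrt r}{\delta},\ \frac L{\delta^2},\ \frac1{\delta^2}+\frac{\sqrt{Lr}}\delta\right\}\right),$$
$$T_{\rm C}=\widetilde\Theta\left(L\min\left\{\frac L{\delta^2},\ \frac1{\delta^2}+\frac{\sqrt{Lr}}\delta\right\}\right).$$
*In particular, $T_{\rm C}/T_{\rm Q}=\widetilde\Theta(\max\{1,\,1/(L\delta\sqrt r)\})$.*

**Remark.** Our $\delta$ is the entrywise error of the pooled vector. The MIMR paper instead bounds the $l_\infty$ error of the normalized attention matrix. For pooled attention, the entries of that matrix are at most $n^{-1/2}$, so that guarantee is uninformative when $n\gg\delta^{-2}$. Theorem 3.1 thus concerns a different accuracy and a different count from the theorem of that paper.

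The quantum lower bound has two parts.

**Theorem 3.2 (Arbitrary order of calls)** *Under (1), every quantum forward pass, layerwise or not, needs $\widetilde\Omega(L\min\{L\sqrt r/\delta,\ 1/\delta^2\})$ calls.*

**Theorem 3.3 (Layerwise algorithms)** *Under (1), $T_{\rm Q}=\widetilde\Omega(L\min\{\sqrt{Lr}/\delta,\ L/\delta^2\})$.*

### 3.1 FRAMEWORK

The first half of each hard network passes every token through a chain of passwords. If an algorithm makes $T$ calls, some block in this half is called only $Q=O(T/L)$ times. We analyze this bottleneck by purifying the oracle, following Zhandry (2019). Chung et al. (2021) used that method for hash chains.

For Theorem 3.2, the second half hides a sequence of sign vectors, each needed to reach the next. We prove a direct product bound that allows both stored tokens and fresh queries (Lemma D.1). We then apply the hybrid argument of Bennett et al. (1997) sequentially, as in Garg et al. (2021).

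For Theorem 3.3, the second half scores each token by its correlation with the records and silences tokens with large scores. This is the strategy of Tardos (2008) and Steinke & Ullman (2015). Their proofs use the set of tokens that the algorithm has seen, and a quantum algorithm has no such set. Lemma E.1 supplies a substitute: the total of any bounded, centered score is $O(Q)$ in expectation, provided the same scoring function is used for every token.

## 4 DEPTH REGIMES

Table 1 evaluates Theorem 3.1. The algorithms are described in Appendix B.

Table 1: Optimal layerwise quantum cost, up to logarithms.

| Depth | Block calls | Optimal algorithm |
|---|---|---|
| $L\le 1/(\delta\sqrt r)$ | $L^2\sqrt r/\delta$ | Coherent replay |
| $1/(\delta\sqrt r)\le L\le1/(\delta^2r)$ | $L/\delta^2$ | Stored classical sample |
| $L\le\delta^2r$ | $L^2/\delta^2$ | Classical replay |
| $L\ge\max\{\delta^2r,\ 1/(\delta^2r)\}$ | $L^{3/2}\sqrt r/\delta$ | Stored classical sample |

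When $r\ll\delta^{-2}$, the depth exponent passes through $2$, $1$ and $3/2$ as the network grows. By Theorem 3.2, the first two rows remain optimal without the layerwise restriction.

## 5 CONCLUSION

For long sequences with pooled attention and black-box blocks, the quadratic cost of replay is unavoidable in the whole range where layerwise quantum algorithms have a speedup. Beyond that range, a classical algorithm is optimal among layerwise algorithms, up to logarithms. At large depth, even unlimited quantum memory cannot reduce the layerwise cost below order $L^{3/2}$, again up to logarithms.

## 6 LIMITATIONS

First, the hard blocks are large lookup tables with no smoothness guarantee, and their tokens store the earlier records. Stable networks, or networks whose weights can be inspected, may be easier. Second, the lower bounds extend to any attention class containing uniform attention, but we prove the upper bounds only for pooling. Third, we do not know whether Theorem 3.3 holds for algorithms that look ahead and revise earlier records. We do not treat backpropagation.

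## REFERENCES

- Anonymous. Measurement information multiple-reuse allows deeper quantum transformer. Manuscript.
- Bennett, Bernstein, Brassard, Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- Chung, Fehr, Huang, Liao. On the compressed-oracle technique, and post-quantum security of proofs of sequential work. *EUROCRYPT*, 2021.
- Cornelissen, Hamoudi, Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
- Garg, Kothari, Netrapalli, Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.
- Gribelyuk, Lin, Lyu, Majid, Woodruff, Yu, Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- Guo et al. Quantum linear algebra is all you need for transformer architectures. arXiv:2402.16714, 2024.
- Hardt, Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
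- Huang, Lewis, Huang, Preskill. Predicting adaptively chosen observables in quantum systems. arXiv:2410.15501, 2024.
- Huggins et al. Nearly optimal quantum algorithm for estimating multiple expectation values. *Phys. Rev. Lett.*, 2022.
- Kerenidis, Landman, Prakash. Quantum algorithms for deep convolutional neural networks. *ICLR*, 2020.
- Lyu, Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.
- Nayak, Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
- Rattew et al. Accelerating inference for multilayer neural networks with quantum computers. arXiv:2510.07195, 2025.
- Steinke, Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.
- Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- Xue et al. End-to-end quantum vision transformer. arXiv:2402.18940, 2024.
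- Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

## A BASICS OF MEAN ESTIMATION

**Theorem A.1 (Huggins et al., 2022, Theorem 1)** *Given a state-preparation unitary and $r$ observables of norm at most one, all $r$ expectations can be estimated to error $\delta$, with probability at least $2/3$, by $\widetilde O(\sqrt r/\delta)$ uses of the unitary and its inverse.*

**Theorem A.2 (Gribelyuk et al., 2026, Theorem 1.2 and Section 1.2.1)** *A classical mechanism with $\widetilde O(1/\delta^2+\sqrt k/\delta)$ independent samples from a distribution on a finite set estimates the means of $k$ adaptively chosen $[0,1]$-valued functions, all to error $\delta$, with probability at least $2/3$. It evaluates the functions only at its sample points.*

**Theorem A.3 (Nayak & Wu, 1999)** *Estimating the mean of $n$ bits to error $\delta\le1/100$ needs $\Omega(\min\{n,1/\delta\})$ quantum queries.*

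## B IMPLEMENTATION OF THE FORWARD PASS

Each algorithm below is layerwise. It estimates $\mu_l$ to error $\delta/2$ and rounds the result to $\mathbb G^r$.

**Coherent replay.** Once the earlier records are fixed, $l$ calls prepare $n^{-1/2}\sum_i|i,x_i^1,\dots,x_i^l\rangle$. Apply Theorem A.1 to the coordinates of $v(x_i^l)$, taking medians of $O(\log L)$ repetitions. The total cost is $\widetilde O(L^2\sqrt r/\delta)$.

**Classical replay.** At layer $l$, draw $O(\log(Lr)/\delta^2)$ fresh positions, run them through $l$ blocks, and average their values. Hoeffding's inequality gives the required accuracy. The total cost is $\widetilde O(L^2/\delta^2)$.

**Stored sample.** Apply Theorem A.2 to the uniform distribution on positions and the $Lr$ functions $i\mapsto(1+v_j(x_i^l))/2$. Advance each sampled token once per layer. The total cost is $\widetilde O(L/\delta^2+L\sqrt{Lr}/\delta)$.

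## C CONSTRUCTION OF THE HARD NETWORKS

Put $H=\lfloor L/2\rfloor$ and $m=L-H$. We call the last $m$ layers *rounds*, and from now on $a_t$ denotes the record of round $t$. A *history* is a tuple $(a_1,\dots,a_t)$ with $0\le t\le m$.

A hard family has three ingredients:

- a random hidden parameter;
- *rows* $Y_1,\dots,Y_n$ from a finite set, i.i.d. given the parameter;
- a function $f(Y,u)\in\{-1,0,1\}^r$ of a row and a history, which may depend on the parameter.

Draw independent uniform passwords $k_{i,l}\in\{0,1\}^w$ for $1\le l\le H$, and let $k_{i,0}=0$. A token has the fields (value, position, password, history), and $x_i^0=(0,i,0,\emptyset)$. The blocks are as follows.

- For $l\le H$, block $l$ maps a token with position $i$ and password $k_{i,l-1}$ to $(0,i,k_{i,l},\emptyset)$.
- Block $H+t$ checks that the input password $k$ equals $k_{i,H}$. It forms a history $u$ of length $t-1$ by appending the incoming record to the token's history, with $u=\emptyset$ if $t=1$. It returns $(f(Y_i,u),i,k,u)$.
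- Wrong passwords and malformed inputs give the zero string.

Write $U_t=(a_1,\dots,a_{t-1})$. A successful forward pass satisfies
$$\Big\|a_t-\frac1n\sum_i f(Y_i,U_t)\Big\|_\infty\le\delta\qquad(1\le t\le m).\tag{2}$$

**Lemma C.1 (Normal form)** *Suppose a forward pass makes at most $T$ calls, and put $Q=\lfloor100T/H\rfloor$. For large enough $w$, there is a circuit on work, password and row registers that achieves (2) with probability at least $0.64$ and uses the rows only as controls.*

*It has $Q$ "paid" gates. Its other gates, called "free", are operations on the work registers and at most $T(Q+1)$ idealized calls, defined below. There are projectors $Z_i$ on the passwords of token $i$, fixing the initial state, such that:*

- **(P)** *Each paid gate equals $\sum_{i=0}^n\Pi_iO_i$. The $\Pi_i$ are orthogonal projectors on the work registers that sum to $I$, and $O_0=I$. For $i\ge1$, the unitary $O_i$ commutes with $\Pi_i$ and acts only on the work registers and the passwords of token $i$.*
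- **(F)** *Each free gate commutes with $Z_i\otimes A$, for every $i$ and every operator $A$ on row $i$.*

*If the original algorithm is layerwise, the output is distributed as that of a layerwise algorithm making idealized calls.*

**Proof** Over the hard family, some block $\theta\le H$ is called at most $T/H$ times in expectation. If the algorithm requests this block more than $Q$ times, stop it and output zeros for the remaining records. By Markov's inequality, this loses at most $0.01$ in success probability.

Purify each password as the uniform superposition $|+\rangle$. Let $l\ge2$ and $l'=\min\{l-1,H\}$. On well-formed inputs with position $i$ and password $k$, a call to block $l$ acts as
$$I+|k\rangle\langle k|_{i,l'}\otimes(W-I).$$
Here $W$ writes the output. It reads password $(i,l)$ if $l\le H$ and row $i$ otherwise. It does not act on password $(i,l')$.

The *idealized call* replaces $|k\rangle$ by $|\tilde k\rangle$, its normalized component orthogonal to $|+\rangle$. Block 1 is left unchanged. The idealized call is unitary and is within $2\cdot2^{-w/2}$ of the true call in operator norm. Choose $w$ so that $4T2^{-w/2}\le0.01$. Idealizing all calls then leaves success probability at least $0.64$ and preserves the layerwise property.

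Now defer measurements. Between consecutive calls to block $\theta$, allow $T$ controlled calls to the other blocks, idling when they are not needed. The $Q$ controlled calls to block $\theta$ are the paid gates. They satisfy (P), with $\Pi_i$ selecting position $i$ and $\Pi_0$ selecting idle or malformed calls.

Set $Z_i=\bigotimes_{l=\theta}^H|+\rangle\langle+|_{i,l}$. Blocks before $\theta$ act on neither these registers nor the rows. For a block after $\theta$, we have $\theta\le l'\le H$. Its terms $|\tilde k\rangle\langle\tilde k|_{i,l'}\otimes(W-I)$ are therefore annihilated by $Z_i$ on both sides, while its terms for other positions do not act on token $i$. This proves (F). ∎

Call token $i$ *unlocked* on the kernel of $Z_i$. Free gates preserve the set of unlocked tokens, and a paid gate changes it by at most one element. The state is thus always supported on at most $Q$ unlocked tokens. Since $T\ge HQ/100$, it suffices to bound $Q$ from below.

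## D PROOF OF THEOREM 3.2

### D.1 GUESSING ONE SIGN VECTOR

**Lemma D.1** *Let $0<\alpha\le1$, and let $z$ be uniform in $\{\pm1\}^b$. Given $z$, let the rows be independent vectors in $\{\pm1\}^b$ with independent coordinates and mean $\alpha z$.*

*Consider a circuit satisfying (P) and (F) that uses the rows only as controls and whose gates do not depend on $z$. It starts from a work and password state $\chi$, independent of $z$ and the rows, with at most $Q$ unlocked tokens. It applies $q\le Q$ paid gates. If*
$$Q\le\frac1{5000\alpha^2},\qquad q\le\frac{\sqrt b}{400\alpha},$$
*then a measurement of the work registers returns $z$ with probability at most $0.9^{2b}$.*

**Proof** Choose $\beta\in[0,\pi/4]$ with $\sin2\beta=\alpha$, so that $\tan\beta\le\alpha$. In the Hadamard basis, a purified row is
$$\phi_z=\bigotimes_{j=1}^b(\cos\beta\,|0\rangle+z_j\sin\beta\,|1\rangle)=\gamma e+\eta_z,$$
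where $e=|0^b\rangle$, $\gamma=\cos^b\beta$ and $\eta_z\perp e$. Define
$$J(z)=\frac{(e+\phi_z)(e+\phi_z)^{\mathsf T}}{1+\gamma}-I,\qquad V_i(z)=I-Z_i+Z_i\otimes J(z).$$
For $z\in\{\pm1\}^b$, the matrix $J(z)$ is a reflection exchanging $e$ and $\phi_z$. Hence $V=\prod_iV_i$ is a unitary involution. It commutes with the measurement and, by (F), with the free gates.

Change frame by $V$. The free gates are unchanged, and a paid gate becomes $\Pi_0+\sum_{i\ge1}\Pi_iV_iO_iV_i$. The initial state becomes
$$\sum_{|D|\le Q}\chi_D\otimes\phi_z^{\otimes D}\otimes e^{\otimes D^c},$$
where $\chi_D$ is the component of $\chi$ with unlocked set $D$. These formulas express the final state as a vector-valued polynomial $\Psi(z)=\sum_{\nu\in\mathbb N^b}z^\nu\Psi_\nu$.

We bound this polynomial for complex $z$ with all $|z_j|\le10$. Put $x=100\alpha^2b$. Then $\|\phi_z\|^2\le\exp(x)$ and $\|\eta_z\|^2\le\exp(x)-1\le x\exp(x)$. Expanding $J$ gives
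$$J=[(1+\gamma)ee^{\mathsf T}-I]+[e\eta_z^{\mathsf T}+\eta_ze^{\mathsf T}]+\frac{\eta_z\eta_z^{\mathsf T}}{1+\gamma},$$
so
$$\|J\|\le1+\|\eta_z\|+\|\eta_z\|^2\le\exp(x+\sqrt x).$$
The same bound holds for $\|V_i\|$. The $\chi_D$ are orthogonal and each paid gate is block diagonal. Therefore
$$\|\Psi(z)\|\le\exp\big(Qx/2+2q(x+\sqrt x)\big)\le\exp\big(250\alpha^2Qb+20\alpha q\sqrt b\big)\le\exp(b/10).$$
Cauchy's estimate gives $\|\Psi_\nu\|\le10^{-|\nu|}\exp(b/10)$.

Let $\Lambda_z$ be the projector onto outcome $z$. For uniform $z\in\{\pm1\}^b$, Minkowski's inequality and $\sum_z\Lambda_z\le I$ give
$$\big(\mathbb E_z\|\Lambda_z\Psi(z)\|^2\big)^{1/2}\le2^{-b/2}\sum_\nu\|\Psi_\nu\|\le\left(\frac{10\exp(0.1)}{9\sqrt2}\right)^b\le0.9^b.\qquad∎$$

### D.2 A SEQUENCE OF SIGN VECTORS

Put $\alpha=3\delta$ and $b_0=\lceil C_1\log(L/\delta)\rceil$, where $C_1$ is a large constant that in particular makes $b_0\ge576$. Let
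$$h=\lceil b_0/r\rceil,\qquad b=rh,\qquad N=\lfloor m/h\rfloor.$$
If $N=0$, then $L,r=O(\log(1/\delta))$, and the theorem follows from Theorem A.3. Assume $N\ge1$.

Group the rounds into $N$ stages of $h$ rounds each, giving value zero to any remaining rounds. The hidden parameter consists of independent uniform vectors $z_1,\dots,z_N\in\{\pm1\}^b$. Row $i$ consists of vectors $c_{i,s}\in\{\pm1\}^b$ with independent coordinates and means $\alpha z_s$.

In a round of stage $s$, the function $f$ returns the corresponding $r$ coordinates of $c_{i,s}$, provided the history has sign pattern $z_{s'}$ in each stage $s'<s$. Otherwise it returns zero.

By Hoeffding's inequality and (1), all coordinate averages are within $\delta$ of their means with probability at least $0.99$. On this event, (2) implies by induction that the stage-$s$ records have signs $z_s$. The circuit of Lemma C.1 therefore finds $z_N$ with probability at least $0.63$.

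Suppose, for a contradiction, that
$$Q\le\min\left\{\frac1{5000\alpha^2},\ \frac{N\sqrt b}{800\alpha}\right\}.\tag{3}$$
Cut the circuit into $N$ phases, each with at most $\lceil Q/N\rceil\le\sqrt b/(400\alpha)$ paid gates. Define a *delayed* circuit in which, during phase $s$, the blocks of all stages after $s$ return value zero. This circuit still satisfies (P) and (F).

Its state at the start of phase $s$ is independent of $z_s$ and of the $c_{i,s}$. Its gates during phase $s$ do not involve $z_s$. After fixing the data of the other stages, Lemma D.1 therefore applies at every moment of that phase.

In phase $s$, a delayed call differs from the original call only on inputs whose history has signs $z_s$ in stage $s$. On the delayed state, these inputs have average weight at most $0.9^{2b}$. Each call thus contributes at most $2\cdot0.9^b$ to the root-mean-square distance between the two final states. The delayed circuit itself finds $z_N$ with probability at most $0.9^{2b}$. Hence
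$$\sqrt{0.63}\le\big(2T(Q+1)+1\big)\,0.9^b.$$
Under (3), both $T$ and $Q$ are at most $L/\delta^2$, so this is false for large $C_1$.

Thus (3) fails. Since $N\sqrt b\ge m\sqrt r/(2\sqrt h)$, $h\le b_0$ and $T\ge HQ/100$, the theorem follows. ∎

## E PROOF OF THEOREM 3.3

### E.1 TOTAL CORRELATION UNDER QUANTUM QUERIES

**Lemma E.1** *Let the rows be i.i.d. from $P$, and let a circuit as in Lemma C.1 output $a$. Suppose $|\kappa(a,y)|\le M$ and $\mathbb E_{Y\sim P}\kappa(a,Y)=0$ for every fixed $a$. Then*
$$\Big|\mathbb E\sum_{i=1}^n\kappa(a,Y_i)\Big|\le5MQ.$$

**Proof** Purify each row as $e_0=\sum_y\sqrt{P(y)}\,|y\rangle$, and complete $e_0$ to an orthonormal basis $e_0,e_1,\dots$. For $\nu\ge1$, put
$$\Omega_i=Z_i\otimes|e_0\rangle\langle e_0|,\qquad E_i=I-\Omega_i,\qquad B_{\nu,i}=Z_i\otimes|e_0\rangle\langle e_\nu|,\qquad B_\nu=\sum_iB_{\nu,i}.$$
We claim that the final state $\psi$ satisfies
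$$\sum_i\|E_i\psi\|^2\le Q,\qquad\Big(\sum_\nu\|B_\nu\psi\|^2\Big)^{1/2}\le2Q.\tag{4}$$

Both quantities are initially zero, and free gates commute with all these operators. In sector $i$, a paid gate commutes with every $E_j$ for $j\ne i$. After $Q$ paid gates, the state therefore lies in the spectral subspace $\sum_iE_i\le Q$. This proves the first bound.

For a paid gate $O$, we have $[B_\nu,O]=\sum_{i\ge1}\Pi_i[B_{\nu,i},O_i]$. The summands have orthogonal ranges, and $\sum_\nu B_{\nu,i}^\dagger B_{\nu,i}\le I$. Thus, for every unit vector $\xi$,
$$\sum_\nu\|[B_\nu,O]\xi\|^2=\sum_i\sum_\nu\|[B_{\nu,i},O_i]\Pi_i\xi\|^2\le4\sum_i\|\Pi_i\xi\|^2\le4.$$
By the triangle inequality, each paid gate increases the second quantity by at most $2$. This proves (4).

Let $\kappa_a$ be multiplication by $\kappa(a,\cdot)$, and let $\kappa_{a,i}$ be its action on row $i$. Centering gives $\Omega_i\kappa_{a,i}\Omega_i=0$, so
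$$\kappa_{a,i}=\Omega_i\kappa_{a,i}+\kappa_{a,i}\Omega_i+E_i\kappa_{a,i}E_i.$$
The expectation in the lemma is $\sum_{a,i}\langle\psi|\Lambda_a\kappa_{a,i}|\psi\rangle$, where $\Lambda_a$ projects onto output $a$. By (4), the third term contributes at most $MQ$ in absolute value.

For the first term, put $\hat\kappa_{a,\nu}=\langle e_0|\kappa_a|e_\nu\rangle$. These coefficients do not depend on $i$, so
$$\sum_i\Omega_i\kappa_{a,i}=\sum_\nu\hat\kappa_{a,\nu}B_\nu,\qquad\sum_\nu|\hat\kappa_{a,\nu}|^2\le M^2.$$
Two applications of Cauchy–Schwarz bound its contribution by
$$M\sum_a\|\Lambda_a\psi\|\Big(\sum_\nu\|\Lambda_aB_\nu\psi\|^2\Big)^{1/2}\le2MQ.$$
The second term contributes the complex conjugate of the first. ∎

### E.2 THE TRACING NETWORK

For $m<2500$, Theorem 3.3 follows from Theorem 3.2. Assume $m\ge2500$. We may also assume $Q\le L/\delta^2$, since otherwise we are done. Then (1) gives $n\ge10^4Q$. Put
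$$\alpha=40\delta,\qquad\tau=\max\left\{\sqrt{4000mr},\ \sqrt{4r\ln(2n)},\ 128\alpha r\right\}.$$

For each history $u$ of length less than $m$, independently draw $p_u\in[-\alpha,\alpha]^r$. Its coordinates are independent with density $\omega(x)=\alpha^{-1}\cos^2(\pi x/2\alpha)$. This density vanishes at $\pm\alpha$ and satisfies $\int(\omega')^2/\omega=\pi^2/\alpha^2$. The hidden parameter is $p=(p_u)_u$.

A row is $Y=(c_u)_u$, where the $c_u\in\{\pm1\}^r$ are independent, with independent coordinates and means $p_u$. Define
$$\zeta_{u,j}(Y)=\frac{c_{u,j}-p_{u,j}}{1-p_{u,j}^2}.$$
This is the derivative of the row's log-likelihood with respect to $p_{u,j}$. It has mean zero and variance at most $2$. Its range has length at most $2.4$, so Hoeffding's lemma gives $\mathbb E\exp(s\zeta_{u,j})\le\exp(s^2)$ for all real $s$.

Let $g(a)$ be $a/\alpha$ clipped coordinatewise to $[-1,1]$. Call a history *live* if each of its records $a_t$ is within $3\delta$ of $p_{(a_1,\dots,a_{t-1})}$ in the $l_\infty$ norm.

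Define scores recursively, starting from $\sigma(\emptyset,Y)=0$. A row is *active* at $u$ if $|\sigma(u,Y)|\le\tau$, and
$$\sigma((u,a),Y)=\sigma(u,Y)+\mathbf 1[u\text{ live},\ Y\text{ active at }u]\,\langle g(a),\zeta_u(Y)\rangle.$$
Finally, let $f(Y,u)=c_u$ if $Y$ is active at $u$, and $f(Y,u)=0$ otherwise. An inactive row stays inactive.

For fixed $p$ and a fixed history $u$, the scores of a random row along the prefixes of $u$ form a martingale. Hence
$$\mathbb E_Y\sigma(u,Y)=0,\qquad\mathbb E_Y\sigma(u,Y)^2\le2mr.\tag{5}$$

Let $\mathcal F_t$ be generated by $U_t$ and by all parameters and row entries attached to histories of length less than $t-1$. It determines whether $U_t$ is live and which rows are active there. The layerwise restriction enters only through the following two facts.

1. Given $\mathcal F_t$, the parameter and row entries attached to $U_t$ have their prior distribution. Indeed, no block before round $t$ depends on them.
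2. Given $\mathcal F_t$, the record $a_t$ depends on $p_{U_t}$ only through the entries $c_{U_t}$ of the active rows. Indeed, $p_{U_t}$ first enters the definition of a block in round $t+1$.

### E.3 THE HISTORY STAYS LIVE

Write $U=U_{m+1}$. By (5), a random row is inactive at a fixed history with probability at most $1/2000$. For each $p$, apply Lemma E.1 to the centered indicator of inactivity. The expected number of rows inactive at $U$ is then at most $n/2000+5Q\le n/1000$. With probability at least $0.96$, this number is at most $n/40$.

By fact 1, Hoeffding's inequality and (1), with probability at least $0.99$ every round satisfies
$$\Big\|\frac1n\sum_{i\text{ active}}(c_{i,U_t}-p_{U_t})\Big\|_\infty\le\delta.$$
On these two events, the pooled value of round $t$ is within $\delta+\alpha/40=2\delta$ of $p_{U_t}$. If (2) also holds, then $U$ is live. Consequently, the probabilities $\lambda_t=\Pr[U_t\text{ live}]$ satisfy
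$$1\ge\lambda_1\ge\dots\ge\lambda_{m+1}\ge0.64-0.05>1/2.$$

### E.4 ACCURACY FORCES A LARGE TOTAL SCORE

We use the integration by parts behind the van Trees inequality. Fix a round $t$ and a coordinate $j$, and abbreviate $p_j=p_{U_t,j}$ and $g_j=g_j(a_t)$. By facts 1 and 2,
$$\mathbb E\Big[g_j\sum_{i\text{ active}}\zeta_{U_t,j}(Y_i)\ \Big|\ \mathcal F_t,p_{U_t}\Big]=\frac{\partial}{\partial p_j}\mathbb E[g_j\mid\mathcal F_t,p_{U_t}].$$
Write $g_j=p_j/\alpha+(g_j-p_j/\alpha)$ and integrate the second part by parts against $\omega$. The expected contribution of $(t,j)$ to the total score is
$$\frac{\lambda_t}\alpha-\mathbb E\left[\mathbf 1[U_t\text{ live}]\Big(g_j-\frac{p_j}\alpha\Big)\frac{\omega'(p_j)}{\omega(p_j)}\right].$$

The quantity $|g_j-p_j/\alpha|$ is at most $3/40$ if $U_{t+1}$ is live, and is always at most $2$. By Cauchy–Schwarz, the contribution is at least
$$\frac1\alpha\left(\lambda_t-\frac{3\pi}{40}-2\pi\sqrt{\lambda_t-\lambda_{t+1}}\right).$$
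Sum over $t$ and $j$, using $\sum_t\sqrt{\lambda_t-\lambda_{t+1}}\le\sqrt m$ and $m\ge2500$. This gives
$$\mathbb E\sum_i\sigma(U,Y_i)\ge\frac r\alpha\big(0.26m-2\pi\sqrt m\big)\ge\frac{rm}{8\alpha}.\tag{6}$$

### E.5 FEW CALLS FORCE A SMALL TOTAL SCORE

A score can overshoot $\tau$ in its last step, so we first control large steps. Fix $p$ and $u$. For $g\in\{\pm1\}^r$ and $s=\tau/(2r)$,
$$\mathbb E_Y\exp\big(s(|\langle g,\zeta_u(Y)\rangle|-\tau)_+\big)\le1+2\exp(s^2r-s\tau)\le1+1/n.$$
A convex function on $[-1,1]^r$ attains its maximum at a vertex. Bound the exponential of this maximum by the sum over the $2^r$ vertices. Independence of the rows and Jensen's inequality then give
$$\mathbb E\max_{g\in[-1,1]^r}\sum_i(|\langle g,\zeta_u(Y_i)\rangle|-\tau)_+\le\frac{r\ln2+1}s\le\frac{4r^2}\tau.\tag{7}$$

Let $\bar\sigma$ be $\sigma$ clipped to $[-2\tau,2\tau]$. Every nonzero step starts inside $[-\tau,\tau]$. Thus, for any full history $U$,
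$$|\sigma(U,Y)-\bar\sigma(U,Y)|\le\sum_t\big(|\langle g(a_t),\zeta_{U_t}(Y)\rangle|-\tau\big)_+.$$
By fact 1 and (7),
$$\mathbb E\sum_i|\sigma(U,Y_i)-\bar\sigma(U,Y_i)|\le4mr^2/\tau.$$
For every fixed $p$ and full history $u$, equations (5) and (7) likewise give $n|\mathbb E_Y\bar\sigma(u,Y)|\le4mr^2/\tau$.

For each $p$, apply Lemma E.1 to $\kappa=\bar\sigma-\mathbb E_Y\bar\sigma$, with $M=4\tau$. Together with the last two bounds and $\tau\ge128\alpha r$, this yields
$$\mathbb E\sum_i\sigma(U,Y_i)\le20\tau Q+\frac{8mr^2}\tau\le20\tau Q+\frac{rm}{16\alpha}.$$
Comparing with (6), we obtain
$$Q\ge\frac{rm}{320\alpha\tau}=\Omega\left(\min\left\{\frac{m\sqrt r}{\delta\sqrt{m+\log n}},\ \frac m{\delta^2}\right\}\right).$$
Since $m\ge L/2$ and $T\ge HQ/100$, the theorem follows. ∎

## F PROOF OF THEOREM 3.1

Appendix B gives the upper bounds. Put $B=\min\{\sqrt{Lr}/\delta,\ L/\delta^2\}$, and note that
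$$\min\left\{\frac L{\delta^2},\ \frac1{\delta^2}+\frac{\sqrt{Lr}}\delta\right\}\le\frac1{\delta^2}+B.\tag{8}$$

*1. Quantum algorithms.* If $L\delta\sqrt r\le1$, Theorem 3.2 matches coherent replay. Otherwise it gives $\widetilde\Omega(L/\delta^2)$, while Theorem 3.3 gives $\widetilde\Omega(LB)$. By (8), these two bounds together match the upper bound.

*2. Classical algorithms.* Theorem 3.3 applies to classical algorithms too. By (8), it remains to prove $T_{\rm C}=\Omega(L/\delta^2)$.

Use the construction of Appendix C with one uniform hidden sign $z$, rows $Y_i\in\{\pm1\}$ of mean $3\delta z$, and $f(Y,u)=(Y,0,\dots,0)$. By Hoeffding's inequality, an accurate record reveals $z$ except with probability $0.01$. For large $w$, except with probability $0.01$, a classical algorithm never submits a correct password $k_{i,l}$ with $l\ge1$ that it has not received.

Each row it reads then costs at least $H$ calls. We therefore obtain a test that determines $z$ with probability at least $0.64$ from at most $T_{\rm C}/H$ independent rows. The two row distributions have relative entropy $O(\delta^2)$, so Pinsker's inequality gives $T_{\rm C}/H=\Omega(1/\delta^2)$.

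*3. The ratio.* If $L\delta\sqrt r\le1$, then $T_{\rm Q}=\widetilde\Theta(L^2\sqrt r/\delta)$ and $T_{\rm C}=\widetilde\Theta(L/\delta^2)$. Otherwise $2L\sqrt r/\delta\ge1/\delta^2+\sqrt{Lr}/\delta$, so the two expressions in the theorem agree within a factor of two. ∎
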